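\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xs}{x^\star}
\newcommand{\zs}{z^\star}
\newcommand{\loc}{\mathrm{loc}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Hypergradient Errors from the Adjoint:\\
A Short Analysis of Preconditioning and Reparameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bilevel optimization, the hypergradient is usually evaluated by inserting an approximate inner solution into the formula given by the Implicit Function Theorem (IFT).
Ye, Peyr\'e, Cremers and Ablin computed the first-order error of this formula after preconditioning or reparameterization, and found cases in which it vanishes.
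We give a shorter proof of their results.
When the inner residual is used as a coordinate, the IFT formula and the adjoint vector are the two partial gradients of one function.
The first-order error is therefore given by the derivative of the adjoint, and a reparameterization only multiplies the adjoint by a matrix.
This also decides when a super-efficient reparameterization exists, a question that they left open.
Two examples show that one of their statements needs a symmetry hypothesis used in its proof, and that another needs a larger remainder.
\end{abstract}

\section{Introduction}

Tuning a hyperparameter by gradient descent means differentiating a loss through the solution of a training problem.
That solution is only known approximately, so the gradient carries an error.
\citet{ye2024} determined how this error responds to a preconditioning step and to a change of variable.
For changes of variable, their proof is a long tensor calculation.
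In this paper, we replace it by one exchange of partial derivatives.

\paragraph{Bilevel Optimization.}
Given smooth maps $g:\R^{d_x}\times\R^{d_y}\to\R$ and $F:\R^{d_x}\times\R^{d_y}\to\R^{d_x}$, the goal is to minimize
\[
  h(y)=g(\xs(y),y),\qquad\text{where}\quad F(\xs(y),y)=0 .
\]
Here $\xs$ is a smooth branch of roots along which the Jacobian $F_1$ of $F$ in $x$ is invertible.

\paragraph{IFT Formula.}
With subscripts for partial derivatives, the standard estimator of the \emph{hypergradient} $\nabla h$ is
\begin{equation}\label{eq:ift}
  \Omega(x,y):=g_2+\Psi g_1,\qquad \Psi(x,y):=-F_2^\top F_1^{-\top}.
\end{equation}
Ye et al.\ write $F_1^{-1}$ here, which agrees with~\eqref{eq:ift} when $F_1$ is symmetric, as it is for $F=\nabla_1 f$.
We assume symmetry only in Prop.~\ref{prop:newton}.

\paragraph{Preconditioning and Reparameterization.}
We write Y$k$ for Proposition~$k$ of \citet{ye2024}.
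Their paper has no statement labeled as a theorem.
We take its main result to be the computation of the first-order error of the modified estimators (Y4, Y6, Y9), with its vanishing for the two Newton-like choices (Y5, Y11).
The difficulty lies in Y6, Y9 and Y11.
To prove Y6, they differentiate the explicit reparameterized formula in $x$.
Its two matrix factors produce eleven terms, some containing third derivatives of the change of variable, and cancellations must then be found.
The proof of Y9 goes through this expansion again, and that of Y11 simplifies the resulting tensor products.
Our proof never forms the expansion.

\paragraph{Contributions and Paper Organization.}
\begin{itemize}
\item Sec.~\ref{sec:error} expresses the error of $\Omega$ through the adjoint vector, using only the inverse function theorem and the symmetry of second derivatives.
\item Sec.~\ref{sec:strategies} derives the main result from this identity, along with Y7, Y8, Y10 and Y12. It also characterizes the problems that admit a super-efficient reparameterization.
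\item Sec.~\ref{sec:comparison} deduces the comparisons Y13 and Y14, and a corrected form of Y15.
\item Sec.~\ref{sec:examples} shows that Y11 is false without symmetry, and that Y15 is false with its printed remainder.
\end{itemize}
No result of Ye et al.\ is used in our proofs.
Their arguments for Y4, Y5, Y13 and Y14 are already short, and we repeat them for completeness.

\paragraph{Related Work.}
Error bounds for inexact implicit differentiation are given by \citet{grazzi2020}, \citet{blondel2022} and \citet{ehrhardt2023}.
The term super efficiency is taken from \citet{ablin2020}, who obtain a quadratic error when the inner and outer objectives coincide.
\citet{elkhoury2026} cancel a first-order statistical bias by a residual correction.
The estimators studied below are those of \citet{ye2024}, and we know of no proof of Y6, Y9 or Y11 other than theirs.

Our ingredients are classical.
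A multiplier is the derivative of a value function with respect to the level of the constraint \citep[Sec.~5.6]{boyd2004}.
Exchanging the mixed partials of a value function is the usual route to the reciprocity relations of comparative statics \citep{samuelson1947}.
\citet{christianson1998} and \citet{pierce2000} estimate the error in a function value by pairing the adjoint with the residual, and Prop.~\ref{prop:adjoint} is the analogue for the gradient.
The argument for Prop.~\ref{prop:loc} is familiar from two-step estimation \citep[Sec.~6]{newey1994}.
What we add is the use of these ideas for reparameterized estimators.

\paragraph{Notation.}
Subscripts denote partial gradients of scalar functions and partial Jacobians of vector functions.
For a matrix function $Z$, we write $Z_1[u]$ and $Z_2[v]$ for its directional derivatives, and $Z_1b$ for the matrix of $u\mapsto Z_1[u]b$.
For a function of $y$ alone, $\partial$ is the Jacobian and $\partial_v$ is the derivative in an arbitrary direction $v\in\R^{d_y}$.
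We set
\[
  A(y):=F_1(\xs(y),y),\qquad a(y):=g_1(\xs(y),y),\qquad \lambda(y):=A(y)^{-\top}a(y),
\]
and call $\lambda$ the \emph{adjoint}. Differentiating the constraint gives $\partial\xs=-A^{-1}F_2$.

\section{Error Analysis and Super Efficiency}\label{sec:error}

We first recall the vocabulary of \citet{ye2024}.

\begin{definition}[Consistency and super efficiency]
A smooth estimator $\hat\Omega$ is \emph{consistent} if $\hat\Omega(\xs(y),y)=\nabla h(y)$ for all $y$.
Its \emph{efficiency constant} is $C_y(\hat\Omega):=\opnorm{\hat\Omega_1(\xs(y),y)}$, and it is \emph{super-efficient} at $y$ if this constant is zero.
\end{definition}

By Taylor's formula, a consistent estimator evaluated at $\hat x$ has error at most $C_y(\hat\Omega)\norm{\hat x-\xs}+\mathcal O(\norm{\hat x-\xs}^2)$.
For a matrix estimator, we set $C_y(\Psi):=\max_{\norm u=1}\opnorm{\Psi_1[u]}$ at $(\xs,y)$.
The next proposition is the basis of the paper.

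\begin{proposition}[Adjoint identity]\label{prop:adjoint}
The estimator $\Omega$ is consistent, and
\[
  \Omega_1(\xs,y)^\top v=A^\top\partial_v\lambda .
\]
\end{proposition}

\begin{proof}
Near a point $(\xs(y_0),y_0)$, the map $(x,y)\mapsto(F(x,y),y)$ is a diffeomorphism, since $A$ is invertible.
So we can locally write $g(x,y)=H(F(x,y),y)$ with $H$ smooth.
Then $g_1=F_1^\top H_1$ and $g_2=F_2^\top H_1+H_2$, and hence
\[
  h(y)=H(0,y),\qquad \lambda(y)=H_1(0,y),\qquad \Omega(x,y)=H_2(F(x,y),y).
\]
The first and third equalities give consistency.
For $u\in\R^{d_x}$, compute the mixed derivative of $H(sAu,y+tv)$ at $s=t=0$ in both orders.
This gives $\ip{\Omega_1u}{v}=\ip{Au}{\partial_v\lambda}$.
\end{proof}

Thus $\Omega$ is super-efficient exactly where the adjoint is stationary.
In the setting of \citet{ablin2020}, $F=\nabla_1 g$ and the adjoint is identically zero.

\section{The Two Strategies}\label{sec:strategies}

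\subsection{Preconditioning}

Let $P(x,y)$ be a smooth invertible matrix.
The preconditioned estimator is $\Omega^P(x,y):=\Omega(\tilde x,y)$, where $\tilde x:=x-P^{-1}F$.

\begin{proposition}[Preconditioned Jacobian; Y4, Y5]\label{prop:precond}
The estimator $\Omega^P$ is consistent. Wherever it is defined,
\[
  \Omega^P_1(x,y)=\Omega_1(\tilde x,y)E^P,\qquad
  E^Pu:=u-P^{-1}F_1u+P^{-1}P_1[u]P^{-1}F .
\]
For $P=F_1$, it is super-efficient.
\end{proposition}

\begin{proof}
The map $x\mapsto\tilde x$ fixes $\xs$ and has Jacobian $E^P$.
At $\xs$ this Jacobian is $P^{-1}(P-A)$, which is zero for $P=F_1$.
\end{proof}

\subsection{Reparameterization}

Let $x=\phi(z,y)$ be a smooth change of variable, bijective in $z$ and with $\phi_1$ invertible.
The transformed problem has data
\[
  \tilde g(z,y):=g(\phi(z,y),y),\qquad \tilde F(z,y):=\phi_1(z,y)^\top F(\phi(z,y),y).
\]
Its root $\zs(y)$ satisfies $\phi(\zs(y),y)=\xs(y)$, and its objective is still $h$.
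If $\tilde\Omega$ is its IFT formula, the reparameterized estimator is defined by $\Omega^\phi(\phi(z,y),y):=\tilde\Omega(z,y)$.
The next two proofs are local, so invertibility of $\phi(\cdot,y)$ near $\zs$ is enough for them. Set
\[
  B(y):=\phi_1(\zs(y),y),\qquad M(y):=A(y)^\top B(y).
\]

\begin{proposition}[Reparameterized Jacobian]\label{prop:main}
The estimator $\Omega^\phi$ is consistent, and
\begin{equation}\label{eq:main}
  \Omega^\phi_1(\xs,y)^\top v=M\,\partial_v(B^{-1}\lambda)=\partial_va-(\partial_vM)M^{-1}a .
\end{equation}
\end{proposition}

\begin{proof}
At the root $F=0$, so $\tilde F_1=B^\top AB$ and $\tilde g_1=B^\top a$.
The adjoint of the transformed problem is therefore $B^{-1}\lambda=M^{-1}a$.
Applied to that problem, Prop.~\ref{prop:adjoint} gives consistency and $\tilde\Omega_1^\top v=B^\top M\,\partial_v(M^{-1}a)$.
Since $\tilde\Omega_1=\Omega_1^\phi B$, the factor $B^\top$ cancels.
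The last expression in~\eqref{eq:main} follows from the product rule.
\end{proof}

\paragraph{Expanded Form.}
Eq.~\eqref{eq:main} is the Jacobian of Y6 in closed form. We now recover the individual terms of that statement.
For a fixed $r\in\R^{d_x}$, let $\phi_{11}\cdot r$ and $\phi_{12}\cdot r$ be the Jacobians of $\phi_1^\top r$ in $z$ and in $y$, and put
\[
  K(r):=\phi_1^{-\top}(\phi_{11}\cdot r)\phi_1^{-1},\qquad N(r):=\phi_1^{-\top}(\phi_{12}\cdot r).
\]

\begin{proposition}[Expanded Jacobian; Y6]\label{prop:expanded}
Wherever $\Omega^\phi$ is defined, $\Omega^\phi=g_2+\Psi^\phi g_1$, with
\begin{equation}\label{eq:psiphi}
  \Psi^\phi:=\phi_2^\top-U^\top V^{-\top},\qquad U:=F_2+F_1\phi_2+N(F),\qquad V:=F_1+K(F).
\end{equation}
At $(\xs,y)$, with $D:=g_{21}+(\partial\xs)^\top g_{11}$,
\begin{equation}\label{eq:split}
  \Omega_1^\phi=D+\Psi_1^\phi a,\qquad \Psi_1^\phi=\Psi_1+W+S+T,
\end{equation}
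where
\[
  W[u]^\top:=-A^{-1}N(Au),\qquad S[u]^\top:=A^{-1}K(Au)\phi_2,\qquad T[u]^\top:=A^{-1}K(Au)A^{-1}F_2 .
\]
\end{proposition}

\begin{proof}
To get~\eqref{eq:psiphi}, insert into~\eqref{eq:ift} the derivatives
\[
  \tilde g_1=\phi_1^\top g_1,\qquad \tilde g_2=g_2+\phi_2^\top g_1,\qquad
  \tilde F_1=\phi_1^\top V\phi_1,\qquad \tilde F_2=\phi_1^\top U .
\]
The matrix $\Psi^\phi$ does not depend on $g$.
Applying~\eqref{eq:main} to the outer function $\ip bx$, for any constant $b$, gives
\begin{equation}\label{eq:inner}
  (\Psi_1^\phi b)^\top v=-(\partial_vM)M^{-1}b .
\end{equation}
As $\partial_va=D^\top v$, Eq.~\eqref{eq:main} now reads $\Omega_1^\phi=D+\Psi_1^\phi a$.
Next, pair~\eqref{eq:inner} with $u$ and use $M^\top=B^\top A$:
\[
  \Psi_1^\phi[u]^\top v=-M^{-\top}(\partial_vM)^\top u=-A^{-1}(\partial_vA)u-A^{-1}B^{-\top}(\partial_vB)^\top Au .
\]
The first term is $\Psi_1[u]^\top v$, as the case $\phi(z,y)=z$ shows.
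For the second, the chain rule gives
\[
  B^{-\top}(\partial_vB)^\top r=N(r)v+K(r)B\,\partial_v\zs,\qquad
  B\,\partial_v\zs=-\phi_2v-A^{-1}F_2v .
\]
With $r=Au$, the three summands yield $W$, $S$ and $T$.
\end{proof}

\begin{remark}[Order of the factors]
Ye et al.\ do not specify how their tensors are contracted.
To read their formulas as matrix products, one must transpose $\phi_1^{-1}$ in $U$ and place $F_1^{-1}$ in $S$ as above.
As an independent check, Eq.~\eqref{eq:psiphi} gives the exact identity
\[
  V(\Psi^\phi-\Psi)^\top=-N(F)+K(F)\phi_2+K(F)F_1^{-1}F_2 .
\]
At $x=\xs+tu$ we have $F=tAu+\mathcal O(t^2)$ and $V=A+\mathcal O(t)$.
Since $K$ and $N$ are linear in $r$, the terms of order $t$ give $W$, $S$ and $T$ again.
\end{remark}

\paragraph{Super-Efficient Reparameterization in Any Dimension.}
In expanded form, $\Omega_1^\phi=0$ is a nonlinear second-order equation for $\phi$, whose solvability Ye et al.\ leave open beyond special cases.
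Eq.~\eqref{eq:main} integrates it.

\begin{proposition}[Existence]\label{prop:exist}
The estimator $\Omega^\phi$ is super-efficient at every $y\in\R^{d_y}$ if and only if $B^{-1}\lambda$ is constant.
Such a $\phi$ exists if and only if the vector $a(y)$ is zero for all $y$ or for no $y$.
It can then be chosen linear in $z$.
\end{proposition}

The appendix gives the proof and deduces the scalar statements Y7 and Y8. Nothing else below depends on it.
The construction uses the exact adjoint, so it settles existence without providing a cheap algorithm.

\subsection{Separable Localized Reparameterizations}

\paragraph{Localization.}
Let $\psi_{\xi,\bar y}(z,y)$ be a family of changes of variable, smooth in all four arguments.
The localized estimator takes the current point as its parameter: $\Omega^\psi_\loc(x,y):=\Omega^{\psi_{x,y}}(x,y)$.
The matrix $\Psi^\psi_\loc$ is defined in the same way.

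\begin{proposition}[Freezing the parameters; Y9]\label{prop:loc}
The estimator $\Omega^\psi_\loc$ is consistent.
At $(\xs,y)$, the Jacobians in $x$ of $\Omega^\psi_\loc$ and $\Psi^\psi_\loc$ equal those of $\Omega^\phi$ and $\Psi^\phi$ for the fixed map $\phi=\psi_{\xs,y}$.
In particular, the efficiency constants agree.
\end{proposition}

\begin{proof}
Fix $y$. The map $G(x,\xi):=\Omega^{\psi_{\xi,y}}(x,y)$ is smooth near $(\xs,\xs)$, by the inverse function theorem.
By Prop.~\ref{prop:main}, $G(\xs,\xi)=\nabla h(y)$ for every such $\xi$.
So $G_2(\xs,\xs)=0$, and $G(x,x)$ has Jacobian $G_1(\xs,\xs)$ at $\xs$.
Taking $g=\ip bx$ gives the claim for $\Psi^\psi_\loc$.
\end{proof}

\paragraph{Separable Maps.}
Now let $\phi(z,y)=\psi_{\xi,\bar y}(z,y)=R(\xi,y)Q(z,\bar y)+\xi$, with $R$ an invertible matrix and $Q(\cdot,\bar y)$ bijective. Then
\[
  \phi_1=RQ_1,\qquad \phi_2v=R_2[v]Q,\qquad \phi_{11}\cdot r=Q_{11}\cdot(R^\top r),\qquad (\phi_{12}\cdot r)v=Q_1^\top R_2[v]^\top r .
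\]
Statement Y10 is Prop.~\ref{prop:expanded} with these values.
When $\xi=\xs(\bar y)$, the equation $\phi(\zs,y)=\xs$ forces $Q=0$ at $y=\bar y$.
So $\phi_2=0$ and $\partial_v\zs=B^{-1}\partial_v\xs$ at that point, where consequently
\begin{equation}\label{eq:sep}
  B=RQ_1,\qquad \partial_vB=R_2[v]Q_1+R\,Q_{11}[B^{-1}\partial_v\xs].
\end{equation}
The \emph{Newton-like} choice, for $F$ bijective in $x$, is $R(\xi,y)=F_1(\xi,y)^{-1}$ and $Q(z,\bar y)=-F(z,\bar y)$.
At the same point, it has $\zs=\xs$ and
\begin{equation}\label{eq:values}
  R=A^{-1},\qquad R_2[v]=-A^{-1}F_{12}[v]A^{-1},\qquad Q_1=-A,\qquad Q_{11}=-F_{11}.
\end{equation}

\begin{proposition}[Newton-like change of variable; Y11, Y12]\label{prop:newton}
Assume that $A(y)$ is symmetric for all $y$.
\begin{enumerate}
\item[(i)] For the Newton-like choice, $C_y(\Psi^\psi_\loc)=0$ and $C_y(\Omega^\psi_\loc)=\opnorm D$.
In particular, $\Omega^\psi_\loc$ is super-efficient when $g(x,y)=\ip bx+m(y)$.
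\item[(ii)] Fix $F$ and $y$. For a separable family, let $\varepsilon$ be the distance from $(R,R_2,Q_1,Q_{11})$, evaluated as in~\eqref{eq:sep}, to the values~\eqref{eq:values}.
Then $C_y(\Psi^\psi_\loc)=\mathcal O(\varepsilon)$ as $\varepsilon\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Freeze the parameters by Prop.~\ref{prop:loc}. Inserting~\eqref{eq:values} into~\eqref{eq:sep} gives
\[
  B=-I,\qquad \partial_vB=A^{-1}\bigl(F_{12}[v]+F_{11}[\partial_v\xs]\bigr)=A^{-1}\partial_vA .
\]
By symmetry $M=AB$, so $\partial_vM=-\partial_vA+\partial_vA=0$.
Eqs.~\eqref{eq:inner} and~\eqref{eq:split} give $\Psi_1^\phi=0$ and $\Omega_1^\phi=D$.
For $g=\ip bx+m(y)$ we have $D=0$, which proves~(i).

By~\eqref{eq:inner} and~\eqref{eq:sep}, $\Psi_1^\phi$ is a rational function of $(R,R_2,Q_1,Q_{11})$, smooth wherever $RQ_1$ is invertible.
It vanishes at~\eqref{eq:values} and is Lipschitz nearby, which proves~(ii).
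\end{proof}

The original proof of Y11 also invokes the symmetry of $A$, although the statement omits it.
The bound in Y12 lists a fifth error, $Q(\zs,y)+F(\xs,y)$, which is always zero.

\section{Comparison Between the Strategies}\label{sec:comparison}

Fix the problem and the point $y$. By Props.~\ref{prop:precond} and~\ref{prop:expanded}, the two Jacobians at the root are
\[
  X:=\Omega_1^\phi=D+\Psi_1^\phi a,\qquad Y:=\Omega_1^P=(D+\Psi_1a)E^P .
\]
Let $u_\phi$ and $u_P$ be unit vectors at which $X$ and $Y$ attain their operator norms, and put $\Delta:=C_y(\Omega^\phi)^2-C_y(\Omega^P)^2$.
We follow the versions of Y14 and Y15 in the appendix of \citet{ye2024}, which correct misprints in their main text.

\begin{proposition}[Comparison; Y13, Y14, corrected Y15]\label{prop:compare}
One has
\begin{equation}\label{eq:compare}
  \Delta\ge\ip{(X+Y)u_P}{(X-Y)u_P},\qquad -\Delta\ge\ip{(Y+X)u_\phi}{(Y-X)u_\phi}.
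\end{equation}
With $\delta:=\opnorm{P(\xs,y)-A}$ and $\sigma:=\norm a\,C_y(\Psi^\phi)$,
\begin{align}
  \Delta&\ge\norm{Xu_P}^2-\mathcal O(\delta^2)\qquad\text{as }\delta\to0,\label{eq:delta}\\
  -\Delta&\ge\norm{Yu_\phi}^2-\norm{Du_\phi}^2-2\sigma\norm{Du_\phi}-\sigma^2.\label{eq:sigma}
\end{align}
The same holds with $\Omega^\psi_\loc$ and $\Psi^\psi_\loc$ in place of $\Omega^\phi$ and $\Psi^\phi$.
\end{proposition}

\begin{proof}
By the choice of the unit vectors, $\Delta\ge\norm{Xu_P}^2-\norm{Yu_P}^2$ and $-\Delta\ge\norm{Yu_\phi}^2-\norm{Xu_\phi}^2$. This is~\eqref{eq:compare}.
Eq.~\eqref{eq:delta} follows because $E^P=P^{-1}(P-A)=\mathcal O(\delta)$.
Eq.~\eqref{eq:sigma} follows because $\norm{Xu_\phi}\le\norm{Du_\phi}+\sigma$.
Prop.~\ref{prop:loc} covers the localized case.
\end{proof}

Statement Y15 has $o(\sigma)$ in place of the last two terms of~\eqref{eq:sigma}.
That form follows from ours when $D=0$, but it fails in general, as we show next.

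\section{Examples}\label{sec:examples}

\subsection{The Cross Term Is Necessary}

Take $d_x=d_y=1$, $F=x-y$, $g=x-\cos x$, $P=1$ and $\psi_{\xi,\bar y}(z,y)=e^{-ty}z+\xi$, with $t>0$.
Then $a=1+\sin y$ and $M=e^{-ty}$.
At $y=0$ we get $D=1$, $\sigma=t$, $X=1+t$ and $Y=0$.
Hence $-\Delta=-1-2\sigma-\sigma^2$, and~\eqref{eq:sigma} is an equality.
The bound $-\Delta\ge-1+o(\sigma)$ of Y15 fails as $t\to0$.
Replacing $\norm a$ by $\sup|g_1|$ only doubles $\sigma$, so it does not rescue that bound.

\subsection{Symmetry Is Necessary}

Take $d_x=2$, $d_y=1$, $g=\ip bx$ with $b\ne0$, and $F=(I+yJ)x$ with $J=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$.
For the Newton-like choice at $y=0$, Eq.~\eqref{eq:sep} gives $B=-I$ and $B'=J$.
So $M=-I$ and $M'=J-J^\top$.
By~\eqref{eq:main} and Prop.~\ref{prop:loc}, $C_0(\Omega^\psi_\loc)=\norm{(J-J^\top)b}=\norm b\neq0$.

\section*{Conclusion}

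The first-order error of implicit differentiation measures how fast the adjoint varies with the outer variable.
Preconditioning changes the residual against which this variation is paired, while reparameterization replaces the adjoint $\lambda$ by $B^{-1}\lambda$.
The formulas of \citet{ye2024} follow from this description by the chain rule.
We have not addressed how to make $B^{-1}\lambda$ nearly constant for less than the cost of a Newton step.

\begin{thebibliography}{12}

\bibitem[Ablin et~al.(2020)]{ablin2020}
P.~Ablin, G.~Peyr\'e, and T.~Moreau.
Super-efficiency of automatic differentiation for functions defined as a minimum.
In \emph{ICML}, 2020. arXiv:2002.03722.

\bibitem[Blondel et~al.(2022)]{blondel2022}
M.~Blondel, Q.~Berthet, M.~Cuturi, R.~Frostig, S.~Hoyer, F.~Llinares-L\'opez, F.~Pedregosa, and J.-P.~Vert.
Efficient and modular implicit differentiation.
In \emph{NeurIPS}, 2022. arXiv:2105.15183.

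\bibitem[Boyd and Vandenberghe(2004)]{boyd2004}
S.~Boyd and L.~Vandenberghe.
\emph{Convex Optimization}. Cambridge University Press, 2004.

\bibitem[Christianson(1998)]{christianson1998}
B.~Christianson.
Reverse accumulation and implicit functions.
\emph{Optimization Methods and Software}, 9(4):307--322, 1998.

\bibitem[Ehrhardt and Roberts(2023)]{ehrhardt2023}
M.~J. Ehrhardt and L.~Roberts.
Analyzing inexact hypergradients for bilevel learning.
arXiv:2301.04764, 2023.

\bibitem[El~Khoury et~al.(2026)]{elkhoury2026}
F.~El~Khoury, H.~Zenati, N.~Kallus, M.~Arbel, and A.~Bibaut.
Parametric rates for nonparametric conditional-moment bilevel optimization.
arXiv:2605.21341, 2026.

\bibitem[Grazzi et~al.(2020)]{grazzi2020}
R.~Grazzi, L.~Franceschi, M.~Pontil, and S.~Salzo.
On the iteration complexity of hypergradient computation.
In \emph{ICML}, pages 3748--3758, 2020.

\bibitem[Kato(1966)]{kato1966}
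T.~Kato.
\emph{Perturbation Theory for Linear Operators}. Springer, 1966.

\bibitem[Newey and McFadden(1994)]{newey1994}
W.~K. Newey and D.~McFadden.
Large sample estimation and hypothesis testing.
In \emph{Handbook of Econometrics}, volume~4. Elsevier, 1994.

\bibitem[Pierce and Giles(2000)]{pierce2000}
N.~A. Pierce and M.~B. Giles.
Adjoint recovery of superconvergent functionals from PDE approximations.
\emph{SIAM Review}, 42(2):247--264, 2000.

\bibitem[Samuelson(1947)]{samuelson1947}
P.~A. Samuelson.
\emph{Foundations of Economic Analysis}. Harvard University Press, 1947.

\bibitem[Ye et~al.(2024)]{ye2024}
Z.~Ye, G.~Peyr\'e, D.~Cremers, and P.~Ablin.
Enhancing hypergradients estimation: A study of preconditioning and reparameterization.
In \emph{AISTATS}, PMLR 238:955--963, 2024. arXiv:2402.16748.

\end{thebibliography}

\appendix
\section{Proof of the Existence Statements}

\begin{proof}[Proof of Prop.~\ref{prop:exist}]
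The first claim follows from~\eqref{eq:main}, since $M$ is invertible and $\R^{d_y}$ is connected.
If $B^{-1}\lambda$ equals a constant $c$, then $a=Mc$ is zero for all $y$ or for none.

Conversely, if $a\equiv0$, take $\phi(z,y)=z$.
If $a$ is never zero, we transport $\lambda(0)$ along rays, in the manner of the transformation functions of \citet[Ch.~II, Sec.~4]{kato1966}.
For each $y$, let $\ell(t):=\lambda(ty)$ and solve
\[
  Z'(t)=\frac{\ell'(t)\ell(t)^\top}{\norm{\ell(t)}^2}\,Z(t),\qquad Z(0)=I,\qquad 0\le t\le1 .
\]
This equation is linear, with coefficients smooth in $(t,y)$.
Its fundamental matrix $Z(t)$ is therefore invertible and smooth in $y$.
The vectors $\ell(t)$ and $Z(t)\lambda(0)$ solve the same linear equation and agree at $t=0$, so $Z(1)\lambda(0)=\lambda(y)$.
The map $\phi(z,y):=Z(1)z$ thus has $B^{-1}\lambda\equiv\lambda(0)$.
\end{proof}

\paragraph{The Scalar Equation (Y7).}
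Let $d_x=d_y=1$ and $a\ne0$.
The ratio $\lambda/B=a/(AB)$ is constant if and only if $B'/B=a'/a-A'/A$.
When $g$ and $F$ are affine in $x$, we have $a'=g_{12}$ and $A'=F_{12}$.
Moreover $B'=\phi_{12}-\phi_{11}(\phi_2+F_2/F_1)/\phi_1$.
Super efficiency is therefore equivalent to
\[
  \frac{\phi_{12}}{\phi_1}-\frac{\phi_2\phi_{11}}{\phi_1^2}-\frac{F_2\phi_{11}}{F_1\phi_1^2}
  =\frac{g_{12}}{g_1}-\frac{F_{12}}{F_1}.
\]

\paragraph{Scalar Maps Independent of $y$ (Y8).}
Work near a point where $a\neq0$ and $F_2\neq0$. The original proof also divides by both quantities.
There $\xs$ has a smooth local inverse $\eta$.
For $\phi(z,y)=\phi_0(z)$, the ratio $\lambda/B$ is constant if and only if
\[
  \phi_0'=\kappa\,\lambda(\eta(\phi_0))\qquad\text{for some }\kappa\neq0 .
\]
The right side is smooth and nonzero.
So the solutions exist locally, are invertible, and form a family with two parameters, $\kappa$ and the initial value.
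If $F=A(y)x+b$ and $a$ is constant, then $b\neq0$ because $F_2\neq0$, and $\lambda=-a\xs/b$.
The equation becomes $\phi_0'=\beta\phi_0$ with $\beta=-\kappa a/b$, so $\phi_0(z)=\alpha e^{\beta z}$.

\end{document}
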